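# A Short Proof of the Pairwise Network $f$-DP Guarantee for Random-Walk DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Su, Wang, Long and Su bound the privacy loss between two users of random-walk DP-SGD by a tensor power of a hitting-time mixture of trade-off functions. Their argument rests on a joint concavity theorem and on the sharp Hoeffding inequality for Markov chains. We give a short, self-contained proof that needs neither. We cut the walk into passages from the protected user to the observer. Each passage uses up a visit to both users, which gains a factor of four in the tail exponent, so an elementary quadratic-form estimate recovers the stated constant. The proof makes no assumption on the losses. We also show that the closed-form Gaussian curves proposed as inputs to the theorem are not valid in general, and we prove a replacement.

## 1 Introduction

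In random-walk decentralized learning, one model travels over a communication graph. Its current holder takes a few noisy gradient steps and hands it to a neighbor. A user $j$ sees the model only while holding it, so what $j$ learns about another user $i$ depends on how the walk moves between them. Pairwise network differential privacy measures this leakage [2, 3, 4].

The main result of Li, Su, Wang, Long and Su [1, Theorem 4.1] expresses the leakage in the language of $f$-differential privacy ($f$-DP). With $n$ users and $T$ rounds, the view of $j$ is at least as private as $\lceil(1+\zeta)T/n\rceil$ independent copies of one trip from $i$ to $j$, up to an exponentially small failure probability.

The proof in [1] quotes a joint concavity theorem [6] and a sharp concentration inequality [7]. It then asserts that the loss composes over the visits to $j$. We ask whether the same bound, with the same constant, has a complete proof from first principles.

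**Contribution.** It does. We list our results below.

1. **A short proof of the theorem.** Theorem 3.1 is [1, Theorem 4.1], for the exact single-trip trade-off functions or any valid lower bounds on them. The proof occupies Appendix B. From the theory of privacy it uses only post-processing and composition, and we recall the proof of the latter.

2. **A count that avoids sharp concentration.** We count visits to the pair $\{i,j\}$ instead of visits to $j$. This doubles the deviation to be controlled, and the resulting room lets us use a much easier tail bound (Lemma 3.2).

3. **A correction to the Gaussian inputs.** Lemmas 4.2 and 4.3 of [1] propose closed-form lower bounds for the single-trip functions. We do not prove the statement obtained by substituting them into the theorem, because it is false (Proposition 3.1). Proposition 3.2 gives valid Gaussian inputs.

### 1.1 Related works

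**Privacy of random walks.** Cyffers and Bellet [2] cut a walk on the complete graph at the observer's visits and reveal extra values to the observer. Cyffers, Bellet and Upadhyay [4] treat general graphs by following a contribution until it first reaches the observer. The hitting-time mixture is due to [1]. Our decomposition builds on all three. Revealing the index of a mixture is also the idea behind [6]; we need only its immediate form, Lemma 3.1. We know of no proof of the theorem other than that of [1].

**Concentration for Markov chains.** The tilted-matrix method goes back to Gillman [8]. The sharp inequality is due to León and Perron [9] and was extended by Fan, Jiang and Sun [7]. The shortest proof of a sharp bound that we know is Kachaiev's [10]. It combines a rank-one resolvent criterion, a convexity reduction, Hoeffding's lemma and a calculus estimate. Lemma 3.2 needs none of these. It is a discrete-time version of the argument of Guillin, Léonard, Wu and Yao [11], which bounds total variation through the Poincaré inequality, and we claim no novelty for the inequality itself. The new point is that it suffices here.

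The sharp bounds involve the absolute spectral gap or $\max\{\lambda_2,0\}$, whereas [1] states its constant with the second eigenvalue $\lambda_2$ itself. Our proof also covers $\lambda_2<0$.

**Amplification by iteration.** Proposition 3.2 uses the shifts of Feldman, Mironov, Talwar and Thakurta [12] and the interpolating process of Bok, Su and Altschuler [13]. For general non-convex losses, hiding the iterates need not amplify privacy [14]. The main theorem uses none of this work.

## 2 Preliminaries

### 2.1 Preliminaries on differential privacy

The trade-off function $\mathsf T(P,Q)(\alpha)$ is the least type II error of a test of $P$ against $Q$ with type I error at most $\alpha$. It is convex, continuous and non-increasing. We write

$$\mathrm{Id}=\mathsf T(P,P),\qquad G_\mu=\mathsf T(\mathcal N(0,1),\mathcal N(\mu,1)),\qquad \mathsf T(P,Q)\otimes\mathsf T(P',Q')=\mathsf T(P\times P',Q\times Q').$$

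Then $f\otimes\mathrm{Id}=f$ and $G_\mu\otimes G_\nu=G_{\sqrt{\mu^2+\nu^2}}$. We use two basic properties [5].

- **Post-processing.** Applying the same map under both hypotheses cannot decrease the trade-off function.
- **Composition.** Suppose that, for each $k$ and every value of $(Y_1,\dots,Y_{k-1})$, the two conditional laws of $Y_k$ have trade-off function at least $f_k$. Then the two laws of $(Y_1,\dots,Y_m)$ have trade-off function at least $f_1\otimes\cdots\otimes f_m$.

The first holds because a test of the image is a test of the original. The second is proved in Appendix A.

### 2.2 Decentralized DP-SGD and the view of a user

Let $W$ be a symmetric, irreducible, aperiodic transition matrix on $n\ge2$ users. Let $\lambda_2$ be its second-largest eigenvalue and put $\gamma=1-\lambda_2>0$. The walk $X_0,X_1,\dots$ follows $W$ from the uniform distribution, independently of the data and of all other randomness.

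The initial model $\theta_0$ is fixed. In round $t=0,\dots,T-1$, user $X_t$ receives $\theta_t$ and performs $K$ steps

$$\theta\leftarrow\Pi_{\mathcal K}\big(\theta-\eta(g(\theta)+Z)\big),\qquad Z\sim\mathcal N(0,\sigma^2I).$$

Here $g$ is a mini-batch gradient of that user's loss, $\Pi_{\mathcal K}$ is the projection onto a closed convex set, and each step uses fresh randomness. The result $\theta_{t+1}$ is sent to $X_{t+1}$. This is Algorithm 1 of [1].

Fix users $i\ne j$ and datasets $D\sim_iD'$, meaning that they differ only in the data of user $i$. The view $\mathcal A_j(D)$ lists the models that $j$ receives up to time $T$. It may also include their arrival times, $j$'s own computations, and the users to whom $j$ sends.

## 3 Privacy Analysis

Section 3.1 states the main theorem, Section 3.2 notes its record-level form, and Section 3.3 treats Gaussian inputs. The proofs are in Appendices B and C.

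### 3.1 User-level Privacy Analysis

**The mixture produced by one passage.** A *passage* starts with a model $\theta$ at user $i$ and ends when the walk first reaches $j$. Let $\tau_{ij}$ be its duration, and set

$$w^t_{ij}=\mathbb P[\tau_{ij}=t]\quad(1\le t\le T),\qquad w^{T+1}_{ij}=\mathbb P[\tau_{ij}>T].$$

Indices of weight zero are ignored. For $t\le T$, let $P^t_\theta$ and $Q^t_\theta$ be the laws of the model delivered to $j$ given $\tau_{ij}=t$, under $D$ and $D'$ respectively.

**Definition 3.1.** Trade-off functions $f^1_{ij},\dots,f^T_{ij}$ are *valid* if $\mathsf T(P^t_\theta,Q^t_\theta)\ge f^t_{ij}$ for every $t\le T$ and every starting model $\theta$. We put $f^{T+1}_{ij}=\mathrm{Id}$.

In [1], $f^t_{ij}$ is the trade-off function of the delivered model, and Remark 4.3 there allows any lower bound on it. The starting model is left implicit. It changes from one passage to the next, so the bound has to cover each of its values. Define

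$$f^{\rm single}_{ij}(\alpha)=\min\Big\{\sum_{t=1}^{T+1}w^t_{ij}f^t_{ij}(\alpha_t)\ :\ \alpha_t\in[0,1],\ \sum_{t=1}^{T+1}w^t_{ij}\alpha_t\le\alpha\Big\}.\tag{1}$$

**Lemma 3.1.** *Under both hypotheses, draw a label $t$ with probability $w^t_{ij}$. Then draw $Y$ from $P_t$ under the first hypothesis and from $Q_t$ under the second. If $\mathsf T(P_t,Q_t)\ge f^t_{ij}$ for all $t$, then the trade-off function of $(t,Y)$ is at least $f^{\rm single}_{ij}$. It equals $f^{\rm single}_{ij}$ if equality holds for all $t$. The same is true for any finite set of labels and weights.*

**Remark 3.1.** Formula (1) gives the same function as [1, Lemma 4.1]. The likelihood ratio of $(t,Y)$ is $(dQ_t/dP_t)(Y)$, so by the Neyman–Pearson lemma the optimal tests use one threshold for all $t$. The curve in [1] is parametrized by this threshold.

**Counting visits.** The only fact we need about the spectrum is the following tail bound.

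**Lemma 3.2.** *Let $A$ be a set of users, $q=|A|/n$, and $S_A=\#\{0\le t\le T:X_t\in A\}$. For every $x>0$,*

$$\mathbb P\big[S_A\ge1+(q+x)T\big]\le e^{-\gamma x^2T}.$$

**The final guarantee.** For an event $\mathcal E$, let $\mathcal A^{\mathcal E}_j$ equal $\mathcal A_j$ on $\mathcal E$ and a fixed symbol $\bot$ otherwise.

**Theorem 3.1** ([1, Theorem 4.1]). *Let the functions $f^t_{ij}$ be valid, let $\zeta>0$, and put*

$$N=\Big\lceil\frac{(1+\zeta)T}{n}\Big\rceil,\qquad \delta'_{T,n}=\exp\Big(-\frac{1-\lambda_2}{1+\lambda_2}\cdot\frac{2\zeta^2T}{n^2}\Big).$$

*There is an event $\mathcal E$, determined by the walk alone, such that $\mathbb P[\mathcal E]\ge1-\delta'_{T,n}$ and*

$$\mathsf T\big(\mathcal A^{\mathcal E}_j(D),\mathcal A^{\mathcal E}_j(D')\big)\ge\big(f^{\rm single}_{ij}\big)^{\otimes N}.\tag{2}$$

*Consequently,*

$$\mathsf T\big(\mathcal A_j(D),\mathcal A_j(D')\big)\ge\big(f^{\rm single}_{ij}\big)^{\otimes N}-\delta'_{T,n}.\tag{3}$$

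**Remark 3.2.** This spells out the phrase "with probability $1-\delta'_{T,n}$" in [1]. Inequality (3) says that $\delta'_{T,n}$ is added to $\delta$ on conversion to $(\epsilon,\delta)$-DP, which is the meaning given in [1, Remark D.1].

**Remark 3.3.** The theorem covers both the strongly convex and the non-convex case, since it assumes nothing about the losses. The proof also gives the failure probability $\exp(-4\gamma\zeta^2T/n^2)$, whose exponent is $2(1+\lambda_2)$ times the stated one.

### 3.2 Extension to Record-level Privacy

Datasets that differ in one record of user $i$ are a special case of $D\sim_iD'$. Theorem 3.1 therefore gives the record-level composition bound of [1, Theorem E.1] for any functions that are valid for such pairs.

### 3.3 Gaussian Bounds for One Passage

**The closed forms of [1].** Suppose that the mini-batch gradients of user $i$ under $D$ and $D'$ differ by at most $\Delta$ at every point. For $0<c\le1$, put

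$$\mu_t=\frac\Delta\sigma\cdot\frac{\sum_{k=1}^Kc^{Kt-k}}{\big(\sum_{k=1}^{Kt}c^{2(Kt-k)}\big)^{1/2}}.\tag{4}$$

Lemma 4.2 of [1] asserts $f^t_{ij}\ge G_{\mu_t}$ for strongly convex smooth losses with contraction factor $c<1$; its formula is (4) with the geometric series summed. For $c=1$, and for non-convex losses in Lemma 4.3, the asserted parameter is $\sqrt K\Delta/(\sigma\sqrt{tK+1})$.

These bounds charge one visit to $i$ per passage. However, the walk can return to $i$ before it reaches $j$. The shifts caused by those visits add up, while the noise that hides them is shared.

**Proposition 3.1.** *There are instances with $n=2$, $K=1$, strongly convex quadratic losses and $T\to\infty$ with the following properties.*

1. *If $f^{\rm single}_{ij}$ is built from any of these closed forms, the right side of (3) tends to $\mathrm{Id}$.*
2. *User $j$ can distinguish $D$ from $D'$, with both errors tending to zero, from the last model received.*

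Thus the closed forms are not valid in general, and the guarantee obtained by substituting them is false.

**Valid inputs.** For a route $\omega=(x_0=i,x_1,\dots,x_t=j)$ of a passage, let $\Lambda(\omega)=\{t-s:x_s=i\}$. This set records how long before delivery each visit to $i$ occurs.

**Proposition 3.2.** *Given the route $\omega$ and any starting model, the delivered model has trade-off function at least $G_{\mu(\omega)}$, where one may take:*

- *(a) $\mu(\omega)=\sqrt{K|\Lambda(\omega)|}\,\Delta/\sigma$, for arbitrary losses;*
- *(b) $\mu(\omega)=\sum_{l\in\Lambda(\omega)}\mu_l$, if every mini-batch map $\theta\mapsto\theta-\eta g(\theta)$ is $c$-Lipschitz with $0<c\le1$.*

The hypothesis in (b) holds with $c=\max\{|1-\eta m|,|1-\eta M|\}$ when the mini-batch losses are $m$-strongly convex and $M$-smooth and $0<\eta<2/M$. On routes that do not return to $i$, part (b) is the bound $G_{\mu_t}$ of [1].

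Mix the curves $G_{\mu(\omega)}$ as in (1) over the routes of duration $t$, weighted by their conditional probabilities. By Lemma 3.1 and post-processing, the result is a valid $f^t_{ij}$. Theorem 3.1 then gives an explicit guarantee in both cases.

## 4 Conclusions

The theorem of [1] follows from two observations. Outside passages from $i$ to $j$, the algorithm never touches the data of $i$. Each passage uses two visits to $\{i,j\}$, so a crude spectral estimate bounds the number of passages well enough. The losses enter only through the privacy of a single passage, and a bound for that must account for returns to $i$.

## A Composition of Trade-Off Functions

We recall the standard proof, in the form of [15]. For $a,b\ge0$, the least weighted error of a test is

$$B_{P,Q}(a,b)=\int\min(a\,dP,\,b\,dQ)=\min_\alpha\{a\alpha+b\,\mathsf T(P,Q)(\alpha)\}.$$

A trade-off function is the supremum of its supporting lines. Hence $\mathsf T(P,Q)\ge\mathsf T(P',Q')$ if and only if $B_{P,Q}\ge B_{P',Q'}$.

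By induction it suffices to take $m=2$. Let $Y_1$ have laws $P,Q$ with densities $p,q$, and let $P_y,Q_y$ be the conditional laws of $Y_2$ given $Y_1=y$. Write $f_k=\mathsf T(P_k,Q_k)$, and let $p_2,q_2$ be densities of $P_2,Q_2$. The least weighted error for $(Y_1,Y_2)$ is

$$\begin{aligned}\int B_{P_y,Q_y}(ap(y),bq(y))\,dy&\ge\int B_{P_2,Q_2}(ap(y),bq(y))\,dy=\int B_{P,Q}(ap_2(z),bq_2(z))\,dz\\&\ge\int B_{P_1,Q_1}(ap_2(z),bq_2(z))\,dz=B_{P_1\times P_2,\,Q_1\times Q_2}(a,b),\end{aligned}$$

where both equalities are Fubini's theorem. ∎

## B Proofs of Section 3.1

### B.1 Proof of Lemma 3.1

A test of $(t,Y)$ is a list of tests of $Y$, one for each $t$. If these have errors $(\alpha_t,\beta_t)$, the whole test has errors $\sum_tw^t_{ij}\alpha_t$ and $\sum_tw^t_{ij}\beta_t$. Each $\beta_t$ is at least $\mathsf T(P_t,Q_t)(\alpha_t)$, and this value can be attained. ∎

### B.2 Proof of Lemma 3.2

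Let $u=n^{-1/2}\mathbf 1$ and $F=\operatorname{diag}(\mathbf 1_A)$. Put $s=2\gamma x$ and $r=sq+\gamma x^2$. For a unit vector $v$, let $\rho=\sqrt{1-\langle u,v\rangle^2}$. The spectral theorem gives $\langle v,Wv\rangle\le1-\gamma\rho^2$, and Cauchy–Schwarz gives

$$\langle v,Fv\rangle-q=\big\langle v-u,(F-\tfrac12I)(v+u)\big\rangle\le\tfrac12\|v-u\|\,\|v+u\|=\rho.$$

Therefore

$$\langle v,(W+sF)v\rangle\le1+sq+\gamma(2x\rho-\rho^2)\le1+r.$$

Since $F$ is diagonal and $1+y\le e^y$, it follows that $W\preceq I+rI-sF\preceq H^{-2}$, where $H=e^{(sF-rI)/2}$. Thus $HWH\preceq I$. This matrix is symmetric with nonnegative entries, so its operator norm is its largest eigenvalue and is at most $1$.

Summing over the paths of the walk,

$$\mathbb E\,e^{sS_A-r(T+1)}=\big\langle Hu,(HWH)^{T}Hu\big\rangle\le\|Hu\|^2\le e^{s-r},$$

where the superscript $T$ is a power. By Markov's inequality, the probability in the lemma is at most $e^{rT-s(q+x)T}=e^{-\gamma x^2T}$. ∎

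### B.3 Proof of Theorem 3.1

Let the algorithm run forever. Put $e_0=0$, and define the beginning and end of the $k$-th passage by

$$b_k=\min\{t\ge e_{k-1}:X_t=i\},\qquad e_k=\min\{t>b_k:X_t=j\}.$$

These times are almost surely finite by irreducibility. If a passage lasts more than $T$ rounds, reset the model it delivers to $\theta_0$. This happens after time $T$, so it does not change $\mathcal A_j$. Let $\mathcal E=\{b_{N+1}>T\}$.

**Privacy on $\mathcal E$.** Let $R_k$ record everything that happens from time $e_{k-1}$ until the model arrives at $i$ at time $b_k$. Let $O_k=(\min\{e_k-b_k,T+1\},\theta_{e_k})$. Consider the sequence

$$R_1,\ O_1,\ R_2,\ O_2,\ \dots,\ R_N,\ O_N,\ R_{N+1}.$$

The strong Markov property gives the law of each entry given the earlier ones.

- User $i$ makes no update during $R_k$. So $R_k$ has the same conditional law under $D$ and $D'$, and its trade-off function is $\mathrm{Id}$.
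- The entry $O_k$ has label $t$ with probability $w^t_{ij}$. For $t\le T$, its model has law $P^t_\theta$ or $Q^t_\theta$, where $\theta=\theta_{b_k}$ is recorded in $R_k$. For $t=T+1$, its model is $\theta_0$. By Lemma 3.1, its trade-off function is at least $f^{\rm single}_{ij}$.

By composition, the sequence has trade-off function at least $(f^{\rm single}_{ij})^{\otimes N}$.

The recorded durations determine whether $\mathcal E$ occurs. The walk avoids $j$ on each interval $[b_k,e_k)$. Hence on $\mathcal E$ every visit to $j$ up to time $T$ appears in one of $R_1,\dots,R_{N+1}$, and the recorded durations give its time. So $\mathcal A^{\mathcal E}_j$ is a function of the sequence, and (2) follows by post-processing.

**Probability of $\mathcal E$.** If $\mathcal E$ fails, then $b_1<e_1<\dots<b_N<e_N<b_{N+1}\le T$ are $2N+1$ visits to $\{i,j\}$. Lemma 3.2 with $q=2/n$ and $x=2\zeta/n$ gives

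$$\mathbb P[\mathcal E^c]\le\exp(-4\gamma\zeta^2T/n^2).$$

For $n\ge3$, the inequalities $0\le\operatorname{tr}W\le1+(n-1)\lambda_2$ give $\lambda_2\ge-1/2$. Hence $4\ge2/(1+\lambda_2)$, and the bound is at most $\delta'_{T,n}$. For $n=2$, we have $2N+1>T+1$, so $\mathcal E$ cannot fail.

**Removing $\mathcal E$.** Extend any test of $\mathcal A_j$ to $\mathcal A^{\mathcal E}_j$ by accepting on $\bot$. Its type I error does not increase, and its type II error increases by at most $\mathbb P[\mathcal E^c]$. So (2) implies (3). ∎

## C Proofs of Section 3.3

### C.1 Proof of Proposition 3.1

Let $T\ge4$ be even. Work in one dimension with full gradients and no projection, and take

$$K=\eta=\sigma=\zeta=1,\qquad\theta_0=0,\qquad\Delta=T^{-1/3},\qquad W=\begin{pmatrix}1-p&p\\p&1-p\end{pmatrix},\qquad p=T^{-1/2}.$$

Under $D$, both users have loss $\theta^2/(2T)$. Under $D'$, user $i$ has loss $\theta^2/(2T)-\Delta\theta$. Then $c=1-1/T$, $\gamma=2p$, $N=T$ and $\delta'_{T,2}\le e^{-\sqrt T/2}$.

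**The asserted bound.** For $K=1$, each of the closed forms has square at most $\Delta^2/t$. For (4), this holds because each of the $t$ terms of the sum in the denominator is at least $c^{2(t-1)}$. Also $w^t_{ij}\le p$ for $t\le T$.

By Lemma 3.1, the asserted tensor power is the trade-off function of $T$ independent labelled Gaussian observations. The Kullback–Leibler divergence between their two joint laws is at most

$$\frac T2\sum_{t=1}^T\frac{p\Delta^2}{t}\le\tfrac12T^{-1/6}(1+\log T)\longrightarrow0.$$

By Pinsker's inequality, the tensor power tends uniformly to $\mathrm{Id}$.

**The actual leakage.** Apply Lemma 3.2 with $A=\{j\}$, horizon $T/2$ and $x=1/4$. With probability at least $1-e^{-\sqrt T/16}$, the walk visits $i$ more than $T/8$ times by time $T/2$. With probability at least $1-(1-p)^{T/2}$, it visits $j$ during $(T/2,T]$.

Condition on a path with both properties. The last model received by $j$ is then Gaussian with variance at most $T$. Its mean is $0$ under $D$. Under $D'$, its mean is at least $c^T\Delta T/8\ge T^{2/3}/32$, because $c^T\ge1/4$. By Chebyshev's inequality, the test with threshold $T^{2/3}/64$ has both conditional errors $O(T^{-1/3})$. The remaining paths have total probability tending to zero. ∎

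The same argument applies to the non-convex loss $-\theta^2/(2T)$. The variance is then at most $e^2T$ and the mean under $D'$ is at least $\Delta T/8$.

### C.2 Proof of Proposition 3.2

Condition also on the random seeds that select the mini-batches. Their law is the same under both hypotheses, so by convexity of $G_\mu$ it suffices to prove the bound for each value of the seeds.

**(a)** Reveal every iterate. Each of the $K|\Lambda(\omega)|$ steps of user $i$ has trade-off function at least $G_{\Delta/\sigma}$, and every other step has trade-off function $\mathrm{Id}$. Apply composition and post-processing.

**(b)** Number the gradient steps $k=1,\dots,L$, where $L=Kt$. Let $\phi_k,\phi'_k$ be the gradient maps under $D,D'$. They differ by at most $\eta\Delta_k$, where $\Delta_k=\Delta$ on the steps of user $i$ and $\Delta_k=0$ otherwise. Call $a_1,\dots,a_L\ge0$ *admissible* if the numbers

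$$z_0=0,\qquad z_k=cz_{k-1}+\Delta_k-a_k$$

are nonnegative and $z_L=0$.

*An admissible sequence gives the bound $G_{\|a\|_2/\sigma}$.* Let $y'_k$ be the iterates under $D'$, driven by the noises $Z_k$. Following [13], set $\psi_0=y'_0$ and

$$\psi_k=\Pi_{\mathcal K}\big(\phi_k(\psi_{k-1})-\eta(Z_k+h_k)\big).$$

Here $h_k$ is the projection of $v_k=(\phi_k(\psi_{k-1})-\phi'_k(y'_{k-1}))/\eta$ onto the ball of radius $a_k$ about the origin.

If $\|\psi_{k-1}-y'_{k-1}\|\le\eta z_{k-1}$, then $\|v_k\|\le a_k+z_k$, and so $\|\psi_k-y'_k\|\le\eta\|v_k-h_k\|\le\eta z_k$. By induction, $\psi_L=y'_L$. Thus one and the same map sends $(Z_k)_k$ to the output under $D$ and $(Z_k+h_k)_k$ to the output under $D'$.

Each $h_k$ is a function of the earlier noises, and hence, by induction, of the earlier sums $Z_m+h_m$. Since $\|h_k\|\le a_k$, composition and post-processing give the claim.

*One visit.* Suppose that $i$ is visited only at the start. Take $a_k=Cc^{L-k}$, choosing $C$ so that $\sum_{k=1}^Lc^{L-k}(\Delta_k-a_k)=0$. The partial sums of this series are $c^{L-k}z_k$. The differences $\Delta_k-a_k$ are non-increasing, so the terms change sign at most once, from positive to negative. All partial sums are therefore nonnegative, and $a$ is admissible. Its norm is $\sigma\mu_t$ by (4).

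*Several visits.* For each $l\in\Lambda(\omega)$, use the one-visit sequence on the last $Kl$ steps and zeros before them. The recursion for $z_k$ is linear, so the sum of these sequences is admissible. By the triangle inequality, its norm is at most $\sigma\sum_{l\in\Lambda(\omega)}\mu_l$. ∎

## D Limitations

Proposition 3.2 is not claimed to be tight, and its mixture over routes costs more to evaluate than a mixture over hitting times. Proposition 3.1 refutes the closed forms as general statements, but does not determine the true privacy level in the particular experiments of [1]. We do not address the subsampled closed forms or the correlated-noise algorithm of that paper.
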